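# The Order of Rounds Matters: Lower Bounds and an Optimal Greedy Pass for Multi-Round Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-adaptive multi-round influence maximization (MRIM) chooses $k$ seeds for each of $T$ independent rounds of the same diffusion process, so as to reach as many users as possible at least once. The budgets form a partition matroid, for which greedy selection guarantees $1/2$. Huang et al. obtain $1-(1+\epsilon)^{-1/\epsilon}$ with $1/\epsilon$ greedy passes and a rounding step, and their partition-matroid algorithm may visit the rounds in any order. We determine how far the choice of this order can improve their result. With exact marginal gains and submodular activation probabilities, we prove that **one** greedy pass in an explicit order achieves $1-(1-\frac1{Tk})^{Tk}>1-1/e$. We complement this with lower bounds in the independent cascade model. No fixed order does better, and for two rounds ours is the only optimal one. Round-robin falls below $1-1/e$ for every $k\ge2$ once $T$ is large, and both standard greedy baselines can fall below $0.584$. If the rounds are filled one after another, $1/\epsilon$ passes followed by rounding still lose $\Omega(\epsilon)$ against $1-1/e$.

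## 1 Introduction

Influence maximization (IM) asks for a few users of a social network, called seeds, whose word-of-mouth reaches the largest expected audience [12]. A campaign is often run several times. MRIM [16] models this by giving each of $T$ rounds its own set of $k$ seeds. A user counts once if some round reaches her.

Sun et al. [16] solve MRIM greedily, with guarantee $1/2$. Huang et al. [11] treat it as IM under a matroid constraint. Their algorithm AMP builds a fractional solution in $1/\epsilon$ greed passes and then rounds it, and its guarantee tends to $1-1/e$ as $\epsilon\to0$. Its version for partition matroids, AMP-PM, takes each element from an *arbitrary* part that is not yet full. Their analysis does not depend on this choice. The following example shows that the outcome does.

**Example 1 (Two rounds).** Call the rounds $A$ and $B$, and let $k=2$. Adding the best available seed in the order $ABBA$ always attains $175/256\approx0.684$ of the optimum. Neither $AABB$ nor $ABAB$ has this guarantee. Up to renaming, the only optimal order is $ABABBA$ for $k=3$ and $ABBABAAB$ for $k=4$. These claims follow from Theorems 1 and 3. ∎

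The number $175/256$ is the classical greedy guarantee for choosing four seeds with no round budgets at all [14]. We show that this happens for all $T$ and $k$. In the right order, the partition matroid costs nothing.

Write $r=Tk$ and $\beta_r=1-(1-1/r)^r$. Our contributions are as follows.

- We give an order, depending only on $T$ and $k$, in which one greedy pass with exact gains is a $\beta_r$-approximation (§4).
- We show that, on sampled reverse reachable sets, the pass is a $(\beta_r-\epsilon)$-approximation and selects its seeds in linear time (§5).
- We prove that no fixed order beats $\beta_r$, that ours is the only optimal order for $T=2$, and that round-robin can miss $1-1/e$ (§6.2).
- We bound both greedy baselines by $0.584$. We also show that round-by-round AMP-PM needs $\Omega(1/\epsilon)$ passes to guarantee $1-1/e-\epsilon$ (§6.3).

## 2 Preliminaries

### 2.1 Terminology and Notations

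A network is a directed graph $\mathsf G=(V,E)$. For $A\subseteq V$, let $p_v(A)$ be the probability that one diffusion from $A$ activates $v$. We assume throughout that every $p_v$ is monotone and submodular, with $p_v(\emptyset)=0$. This holds in the independent cascade (IC) and linear threshold (LT) models [12]. In IC, each edge is live independently with its own probability, and the nodes reachable from $A$ over live edges are activated.

We write $f(X\mid S)=f(S\cup X)-f(S)$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Table 1 collects the recurring symbols.

*Table 1: Notations.*

| Notation | Description |
|---|---|
| $T,\ k,\ r$ | Number of rounds, budget per round, and $r=Tk$ |
| $\gamma,\ \beta_r$ | $\gamma=1-1/r$ and $\beta_r=1-\gamma^r$ |
| $t_i,\ S^i$ | Round served at step $i$, and the solution after that step |
| $\lambda_i$ | Weight $\gamma^{r-i}\in(1/e,1]$ of step $i$ |
| $L_t^i$ | Load $\sum_{j>i:\,t_j=t}\lambda_j$ of round $t$ after step $i$ |
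| $L^i$ | Total load $\sum_t L^i_t$; in particular $L^0=r\beta_r$ |

### 2.2 Problem Formulation

We identify a tuple $S=(S_1,\dots,S_T)$ of seed sets with a subset of $U=V\times[T]$.

**Definition 1 (MRIM [16]).** Given $T\ge2$ and $1\le k\le|V|$, choose $S$ with $|S_t|\le k$ for all $t$ to maximize
$$\sigma(S)=\sum_{v\in V}\sigma_v(S),\qquad \sigma_v(S)=1-\prod_{t=1}^T\bigl(1-p_v(S_t)\bigr).$$

Let $S^*$ be an optimal solution. With $k=1$ and all edge probabilities equal to one, MRIM contains maximum coverage. It is therefore NP-hard to approximate within any constant above $1-1/e$ [6].

**Definition 2 (Schedule).** A schedule is a sequence $(t_1,\dots,t_r)$ in which every round occurs $k$ times. The *greedy pass* along it starts from $S^0=\emptyset$. At step $i$, it adds a new element $(u,t_i)$ of largest marginal gain.

The *round-by-round* schedule is $1,\dots,1,2,\dots,2,\dots,T$. The *round-robin* schedule repeats $1,2,\dots,T$.

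### 2.3 Approximation Solutions for MRIM

**Greedy and Local-Greedy [8, 16].** Greedy repeatedly adds the best element over all rounds that are not full. Local-Greedy is the greedy pass along the round-by-round schedule. Both are $1/2$-approximations by [8].

**AMP and AMP-PM [11].** Let $F(\mathbf y)$ be the expected value of a set that contains each $(u,t)$ independently with probability $y_{u,t}$. Let $1/\epsilon$ be an integer. Starting from $\mathbf y=\mathbf 0$, each of $1/\epsilon$ passes selects $k$ distinct elements per round. A step takes an eligible element with the largest partial derivative of $F$ and raises its coordinate by $\epsilon$. AMP searches all rounds that are not full, while AMP-PM searches one arbitrary such round.

Rounding then exchanges elements on which the $1/\epsilon$ selected bases differ. Its output therefore contains their intersection and lies in their union. The guarantee is $1-(1+\epsilon)^{-1/\epsilon}$. For $\epsilon=1$, AMP is Greedy and AMP-PM is a greedy pass.

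## 3 Related Work

The ratio $1-1/e$ is already attainable under any matroid constraint, up to an arbitrarily small loss. Methods include continuous greedy [3], non-oblivious local search [7], which can be deterministic even for general submodular functions [2], and a recent Poisson swap process [9]. These methods use fractional solutions or revise earlier choices. What is new here is that $r$ deterministic, irrevocable greedy choices suffice for MRIM, with the exact cardinality bound of [14].

Interleaving the parts of a partition matroid is a known way to help greedy, as in the Block-Greedy algorithm of Chen et al. [4]. Applying the argument of [8] to each cycle of round-robin gives $1-(1+1/k)^{-k}$, which is below $1-1/e$ for every $k$. Recent work on budget-independent running time for IM [15, 17] concerns a single seed set.

Our schedule is Graham's list-scheduling rule [10], applied backwards in time to geometric weights. For two rounds, its reversal is the duelling sequence of Cooper and Dutle [5], which tends to the Thue–Morse sequence as $\gamma\to1$. We know of no earlier use of this sequence in submodular maximization. Lemma 1 and the row-and-column layout of our examples adapt the classical analysis of [14].

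## 4 Element Selection

### 4.1 Overview

**Main idea of existing solutions.** Under a cardinality constraint, each greedy gain is at least the average gain of the optimal elements. All rounds of MRIM share one network, so a step in round $t_i$ may take an optimal seed of *any* round. This gives the following bound.

**Lemma 1.** *Let $f:2^U\to\mathbb R$ be monotone with $f(\emptyset)=0$, and submodular in each round when the other rounds are fixed. For every schedule and every feasible $O$, the greedy pass for $f$ satisfies*
$$f(S^r)\ \ge\ \Phi(f,O):=\frac1r\sum_{i=1}^r\lambda_i\Bigl[f(S^{i-1})+\sum_{s=1}^T f\bigl(O_s\times\{t_i\}\mid S^{i-1}\bigr)\Bigr].\tag{1}$$

**Limitations of existing solutions.** The classical proof concludes by bounding each bracket below by $f(O)$. That bound fails here. All the sets $O_s$ may reach a user through one unlikely edge. A single seed of round $t_i$ that uses this edge then makes all $T$ marginal gains vanish, although the user is rarely reached.

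**Our proposal.** We bound only the weighted sum in Eq. (1). A seed of this kind harms the later steps of its own round, while its gain raises the brackets of all later steps. We therefore arrange that the round just served always has the least weight still to come.

### 4.2 Balanced Schedule

> **Algorithm 1: Balanced-Greedy**
>
> 1. Set the load of every round to $0$.
> 2. For $i=r,r-1,\dots,1$: let $t_i$ be a round of least load, and add $\lambda_i$ to its load.
> 3. Return the result of the greedy pass along $(t_1,\dots,t_r)$.

We call the sequence from Line 2 the *balanced schedule*. By construction,
$$m_i:=L^i_{t_i}=\min_t L^i_t\qquad(1\le i\le r).\tag{2}$$
Line 2 never checks the budgets, but it respects them.

**Lemma 2.** *Line 2 gives every round exactly $k$ steps. If $\ell_t$ is the weight of the last step of round $t$, then*
$$\text{(i) }\ L^0_t-\ell_t\ge m_1-\tfrac2e\ \text{ for all }t,\qquad\text{(ii) }\ \tfrac{L^0}T\ge m_1+1-\tfrac2e .$$

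### 4.3 Node-wise Analysis

Fix a node $v$. Let $h_t$ be the probability that the current seeds of round $t$ miss $v$, and let $q_s$ be the probability that $O_s$ misses $v$. Put
$$W_t=\prod_{t'\ne t}h_{t'},\qquad \psi_q(h)=h-\sum_{s=1}^T(h-q_s)^+ .$$
Adding $O_s$ to round $t$ raises $\sigma_v$ by at least $W_t(h_t-q_s)^+$. So, for $f=\sigma_v$, the bracket of a step in round $t$ is at least $1-W_t\psi_q(h_t)$. The classical bound survives on average over the rounds.

**Lemma 3.** *For all $h,q\in[0,1]^T$, we have $\frac1T\sum_t W_t\,\psi_q(h_t)\le\prod_s q_s$.*

The pass visits only one round at a time, and $h$ changes between visits. Our key lemma shows that the balanced schedule still recovers this average. It does not require the seeds to be chosen greedily.

**Lemma 4.** *Let $S^0=\emptyset,S^1,\dots,S^r$ arise by adding arbitrary seeds along the balanced schedule. Then $\Phi(\sigma_v,O)\ge\beta_r\,\sigma_v(O)$ for every node $v$ and every $O$.*

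The proofs of all lemmas, and of Theorems 2–5, are in Appendix A.

### 4.4 Putting It Together

**Correctness.** For a fixed sequence of choices, $\Phi$ is linear in $f$. Lemmas 1 and 4 thus give $\sigma(S^r)\ge\sum_v\Phi(\sigma_v,S^*)\ge\beta_r\sigma(S^*)$.

**Theorem 1.** *For every MRIM instance with monotone submodular activation probabilities, Algorithm 1 with exact gains returns a feasible $S$ with*
$$\sigma(S)\ge\Bigl(1-\bigl(1-\tfrac1{Tk}\bigr)^{Tk}\Bigr)\sigma(S^*),$$
*however ties are broken.*

Algorithm 1 is a legal execution of AMP-PM with $\epsilon=1$, for which [11] guarantees $1/2$.

**Running time.** Line 2 takes $O(r\log T)$ arithmetic operations and does not look at the network. Line 3 evaluates at most $r|V|$ gains, as Local-Greedy does.

## 5 RR Set Generation

Exact gains are expensive, so implementations use reverse reachable (RR) sets [1, 16]. An RR set for MRIM draws a uniform root $v$ and $T$ independent sets $R_t\subseteq V$ with $\Pr[R_t\cap A\ne\emptyset]=p_v(A)$. It is the set $R=\bigcup_t R_t\times\{t\}$. For a collection $\mathcal R$ of $\theta$ independent RR sets, let $\hat\sigma(S)$ be $|V|/\theta$ times the number of them that meet $S$.

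The estimate $\hat\sigma$ is neither symmetric nor a product over the rounds, so Theorem 1 does not apply to it. Instead, we show that the right side of Eq. (1) concentrates.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under IC and LT. If $\epsilon,\delta\in(0,1)$ and*
$$\theta\ge C\,\frac{|V|}{\sigma(S^*)}\cdot\frac{\ln^2(3/\epsilon)}{\epsilon^2}\Bigl(r\ln|V|+\ln\frac2\delta\Bigr),$$
*then Algorithm 1 run on $\hat\sigma$ returns $S$ with $\sigma(S)\ge(\beta_r-\epsilon)\sigma(S^*)$ with probability at least $1-\delta$.*

One may set $\theta$ using $\sigma(S^*)\ge\min\{r,|V|\}$.

**Time complexity.** For each round, keep the nodes in buckets indexed by their number of uncovered RR sets. These numbers only decrease, and each RR set is deleted at most once. Line 3 therefore takes $O(T|V|+\sum_{R\in\mathcal R}|R|)$ time. The selection bound for AMP-PM in [11] is $O(k\epsilon^{-1}\sum_{R\in\mathcal R}|R|)$.

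## 6 Lower Bounds

In this section, all algorithms receive exact gains and derivatives. The bounds hold for every tie-breaking rule.

### 6.1 Overview

Our examples use a finite set $X$ of *sources* that cover weighted points of two kinds. A *one-time* point counts once if it is covered. A *renewable* point counts once in every round in which it is covered. With $c$ and $c'$ the two weighted coverage functions, let
$$\bar\sigma(S)=c\Bigl(X\cap\bigcup_t S_t\Bigr)+\sum_t c'(X\cap S_t).$$

**Lemma 5.** *For all $c,c',T,b$ and $\xi>0$, there are an IC network with $X\subseteq V$ and a number $N$ such that $|\sigma(S)/N-\bar\sigma(S)|\le\xi$ whenever $|S|\le b$.*

Each argument below uses finitely many strict comparisons, and each chosen element has positive gain. Every derivative that occurs is an average of marginal gains involving at most $r/\epsilon+1$ elements. By Lemma 5, it thus suffices to give the examples for $\bar\sigma$.

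### 6.2 Fixed Schedules

The *ratio* of a schedule is the infimum of $\sigma(S^r)/\sigma(S^*)$ over IC instances.

**Theorem 3.**

- *(a) Every schedule has ratio at most $\beta_r$. Equality requires $L^i_{t_i}\le L^i/T$ at every step $i$.*
- *(b) For $T=2$, the balanced schedule is the only one with ratio $\beta_r$, up to renaming the rounds.*
- *(c) For every $k\ge2$ there is $c_k>0$ such that round-robin has ratio at most $1-1/e-c_k$ for all sufficiently large $T$.*

### 6.3 Existing Solutions

Letting the gains choose the round, as Greedy does, is worse in the worst case than the balanced schedule.

**Theorem 4.** *There is an IC instance with $T=5$ on which Greedy and Local-Greedy both obtain less than $0.584\,\sigma(S^*)$.*

Additional passes do not fully repair a bad schedule.

**Theorem 5.** *For every $\epsilon$ such that $1/\epsilon$ is a positive integer, there is an IC instance with $T=2$ on which AMP-PM, following the round-by-round schedule in every pass, returns after rounding a solution of value at most $(1-1/e-\epsilon/3000)\,\sigma(S^*)$.*

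The guarantee of [11] is $1-1/e-\Theta(\epsilon)$. For this schedule, its dependence on the number of passes is therefore tight up to a constant factor.

## 7 Conclusions

The best ratio of a scheduled greedy pass for MRIM is exactly $1-(1-1/(Tk))^{Tk}$. One pass in the balanced order attains it, while no finite number of round-by-round passes guarantees even $1-1/e$. The positive result relies on equal budgets and on independent rounds with the same diffusion. We have not determined the exact ratio of Greedy, which lies in $[0.5,0.584)$, or that of the general-matroid version of AMP with several passes.

## Appendix A: Proofs

### A.1 Proofs for Results in Section 4

**Proof of Lemma 1.** Let $g_i=f(S^i)-f(S^{i-1})$. Submodularity and the greedy choice give $f(O_s\times\{t_i\}\mid S^{i-1})\le kg_i$ for each $s$. So the $i$-th bracket is at most $f(S^{i-1})+rg_i=r\bigl(f(S^i)-\gamma f(S^{i-1})\bigr)$. After multiplication by $\lambda_i/r$, these terms telescope to $f(S^r)$. ∎

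**Proof of Lemma 2.** Split the iterations of Line 2 into $k$ blocks of length $T$. Suppose a block starts with sorted loads $x_1\le\dots\le x_T$ and assigns the weights $\mu_1>\dots>\mu_T$. If
$$x_a+\mu_a>x_T\quad\text{for all }a,\tag{3}$$
then the block serves every round once, and the new loads are $x_a+\mu_a$. If this holds for the final block, then $m_1$ is the value $x_T$ of that block.

Eq. (3) is trivial for the first block. In the second block, $x_a=\gamma^{T-a}$ and $\mu_a=\gamma^{T+a-1}$. Hence
$$x_a+\mu_a\ge2\gamma^{T-1/2}>2(1-1/k)\ge1=x_T .$$

If $k=1$, then $m_1=0$ and $L^0/T=\beta_r$. If $k=2$, then $m_1=1$, $L^0_t-\ell_t>1/e>1-2/e$, and $L^0/T=2\beta_r>2-2/e$. In both cases (i) and (ii) follow.

Let $k\ge3$ and $z=e^{-2/k}>1/2$. We claim that, after the second and each later block, adjacent sorted loads differ by at most $z/r$. It suffices to check this in any listing of the loads, because sorting cannot enlarge the largest gap between neighbours.

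After the second block, adjacent values $x_a+\mu_a$ differ by
$$\frac{\gamma^{T-a-1}-\gamma^{T+a-1}}r\le\frac{1-\gamma^{2T-2}}r\le\frac{1-z}r\le\frac zr .$$
Here we used $\gamma\ge e^{-1/(r-1)}$ and $(T-1)/(r-1)\le1/k$.

Now consider a later block, and assume the claim at its start. We have $\mu_a=\mu_T\gamma^{-(T-a)}\ge\frac1e\bigl(1+\frac{T-a}r\bigr)$ and $z\le k/(k+2)$. Therefore
$$x_a+\mu_a-x_T\ \ge\ \frac1e-\frac{z-1/e}{k}\ \ge\ \frac1e-\Bigl(\frac1{k+2}-\frac1{3k}\Bigr)\ \ge\ \frac1e-\frac1{10}\ >\ 1-\frac2e .\tag{4}$$
The third inequality is equivalent to $3k^2-14k+20\ge0$, which always holds. This proves Eq. (3). The claim persists, since both $x_{a+1}-x_a$ and $\mu_a-\mu_{a+1}\le\gamma^{2T}/r$ lie in $[0,z/r]$.

For the final block, Eq. (4) reads $L^0_t-m_1\ge1-2/e$ for all $t$. This gives (i), as $\ell_t\le1$. Averaging over $t$ gives (ii). ∎

**Proof of Lemma 3.** Let $\pi$ be a permutation of $[T]$. Lowering one factor at a time gives
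$$\prod_t h_t-\prod_s q_s\ \le\ \prod_t h_t-\prod_t\min\{h_t,q_{\pi(t)}\}\ \le\ \sum_t W_t\,(h_t-q_{\pi(t)})^+ .$$
Average over $\pi$, and use $W_th_t=\prod_{t'}h_{t'}$. ∎

**Proof of Lemma 4.** Let $h^i_t$ and $W^i_t$ be the quantities of §4.3 for $S^i$. Write $\psi=\psi_q$, $Q=\prod_sq_s$ and $y=\sum_s(1-q_s)$. Define
$$b^i_t=W^i_t\,\psi(h^i_t)^+,\qquad a^i_t=W^i_t\,\psi(h^i_t)^- ,$$
and let bars denote averages over $t$. Since $\sigma_v(O)=1-Q$ and $L^0=r\beta_r$, it suffices to prove
$$\Delta:=\frac1T\sum_{i=1}^r\lambda_i\bigl(b^{i-1}_{t_i}-a^{i-1}_{t_i}\bigr)\ \le\ \frac{L^0}T\,Q.\tag{5}$$

The function $\psi$ is concave, with $\psi(0)=0$, $\psi(1)=1-y$ and $\psi\le q_*:=\min_sq_s$. So $\psi^-$ is convex, nonnegative and zero at $0$, and hence nondecreasing. We will use three facts:

- $a^i_t$ never increases with $i$;
- $b^i_t$ can increase only at a step of round $t$;
- $\bar b^i\le Q+\bar a^i$, by Lemma 3.

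*Step 1: the positive parts.* By Eq. (2), the numbers $\nu_j=m_j-m_{j+1}$ for $1\le j<r$ are nonnegative, and they sum to $m_1$.

If $i<i'$ are consecutive steps of round $t$, then $\lambda_{i'}=m_i-m_{i'}=\sum_{j=i}^{i'-1}\nu_j$. Also $b^{i'-1}_t\le b^j_t$ for each of these $j$.

If $i'$ is the first step of round $t$, then $\lambda_{i'}=(L^0_t-m_1)+\sum_{j=1}^{i'-1}\nu_j$, where $L^0_t\ge m_1$. Also $b^{i'-1}_t\le b^j_t$ for $0\le j<i'$.

Summing over all steps, and noting that $b^0_t=(1-y)^+$, we obtain
$$\frac1T\sum_i\lambda_i\,b^{i-1}_{t_i}\ \le\ \Bigl(\frac{L^0}T-m_1\Bigr)(1-y)^++\sum_j\nu_j\,\bar b^j.\tag{6}$$

If $y\le1$, then $\psi\ge0$ on $[0,1]$. Hence $a=0$, $\bar b^j\le Q$ and $1-y\le Q$, so Eq. (6) gives Eq. (5). If $q_*=0$, then $b=0$ and Eq. (5) is trivial.

From now on, assume $y>1$ and $q_*>0$. Put $d=(y-1)/q_*$. Let $M=\max_j\bar b^j$, attained at time $j^*$.

*Step 2: we have $M\le Qe^d$.* Raise the numbers $q_s$ to $q'_s\le1$ so that $\sum_s(1-q'_s)=1$. Then $\psi_{q'}\ge\psi$ and $\psi_{q'}\ge0$, so $\psi_{q'}\ge\psi^+$. Lemma 3 for $q'$ gives
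$$M\le\prod_sq'_s\le Q\prod_s\Bigl(1+\frac{q'_s-q_s}{q_*}\Bigr)\le Qe^d .$$

*Step 3: the negative parts.* Delete the first $2/e$ units of mass from the sequence $\nu$, or all of it if $m_1<2/e$. Call the remainder $\nu'$, so that $\sum_{j'\le j}\nu'_{j'}=(m_1-m_{j+1}-2/e)^+$. Use $\bar b^j\le M$ on the deleted mass and $\bar b^j\le Q+\bar a^j$ on the rest. This gives
$$\sum_j\nu_j\bar b^j\ \le\ m_1Q+\frac2e(M-Q)^++\sum_j\nu'_j\,\bar a^j.\tag{7}$$

Fix a round $t$ and $1\le j<r$. If $i'$ is the first step of $t$ after $j$, then $L^j_t=\lambda_{i'}+m_{i'}\le\ell_t+m_{j+1}$. If there is no such step, then $L^j_t=0$. In both cases, Lemma 2(i) gives
$$\sum_{i\le j:\,t_i=t}\lambda_i=L^0_t-L^j_t\ \ge\ \Bigl(m_1-m_{j+1}-\frac2e\Bigr)^+=\sum_{j'\le j}\nu'_{j'} .$$
Since $a^i_t$ is nonnegative and nonincreasing, summation by parts yields
$$\sum_{i:\,t_i=t}\lambda_i\,a^i_t\ \ge\ \sum_j\nu'_j\,a^j_t.\tag{8}$$

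We also claim that
$$\sum_{i:\,t_i=t}\bigl(a^{i-1}_t-a^i_t\bigr)\ \ge\ d\,b^{j^*}_t.\tag{9}$$
This is clear if $b^{j^*}_t=0$. Otherwise, the steps of round $t$ up to time $j^*$ have lowered $\psi(h_t)^-$ from $y-1$ to $0$. During each of them, $W_t$ is unchanged and at least $W^{j^*}_t$. So the left side is at least $(y-1)W^{j^*}_t=dq_*W^{j^*}_t\ge d\,b^{j^*}_t$.

As every $\lambda_i$ exceeds $1/e$, Eqs. (8) and (9) give
$$\frac1T\sum_i\lambda_i\,a^{i-1}_{t_i}\ \ge\ \sum_j\nu'_j\,\bar a^j+\frac{dM}e.\tag{10}$$

*Step 4: conclusion.* Eqs. (6), (7) and (10) give
$$\Delta\le m_1Q+\tfrac2e(M-Q)^+-\tfrac de M .$$
By Lemma 2(ii), it remains to show that $\frac2e(M-Q)^+-\frac deM\le(1-\frac2e)Q$. This is clear if $M\le Q$. Otherwise it is equivalent to $(2-d)M\le eQ$, which is clear if $d\ge2$. For $d<2$, Step 2 and the inequality $2-d\le e^{1-d}$ give $(2-d)M\le e^{1-d}\cdot Qe^d=eQ$. ∎

### A.2 Proofs for Results in Section 5

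**Proof of Theorem 2.** Let $\xi=\epsilon/3$, $H=\ln(1/\xi)$ and $\mu=\sigma(S^*)/|V|$. For each $v$, let $K_v$ be the shortest prefix of $[T]$ with $y_v:=\sum_{s\in K_v}p_v(S^*_s)\ge H$. If there is none, let $K_v=[T]$. Let $O^v$ keep the sets $S^*_s$ with $s\in K_v$ and be empty elsewhere. Then
$$y_v\le H+1,\qquad \sigma_v(O^v)\ge(1-\xi)\,\sigma_v(S^*).$$

Fix any sequence of seeds along the balanced schedule. For an RR set $R$ with root $v$, let $f_R(S)$ indicate whether $S$ meets $R$, and put $J=\Phi(f_R,O^v)\ge0$. Lemma 4 gives $\mathbb E J\ge(\beta_r-\xi)\mu$. Moreover,
$$J\le f_R(S^r)+Y,\qquad Y=\sum_{t=1}^T\frac{|\{s\in K_v:\ S^*_s\cap R_t\neq\emptyset\}|}T .$$

Given $v$, the variable $Y$ is a sum of independent $[0,1]$ variables and has mean $y_v$. Also $\sigma_v(S^*)\ge1-e^{-y_v}\ge y_v/(1+y_v)$. Hence
$$\mathbb E[Y^2\mid v]\le y_v(1+y_v)\le(H+2)^2\sigma_v(S^*),$$
and so $\mathbb EJ^2\le4(H+2)^2\mu$.

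The mean $\bar J$ of $\theta$ independent copies of a nonnegative variable satisfies $\Pr[\bar J\le\mathbb EJ-x]\le\exp(-\theta x^2/(2\mathbb EJ^2))$ [13]. Thus $\bar J\ge(\beta_r-2\xi)\mu$, except with probability $\exp\bigl(-\theta\xi^2\mu/(8(H+2)^2)\bigr)$. By the Chernoff bound, $\hat\sigma(S^r)\le\sigma(S^r)+\xi\sigma(S^*)$, except with probability $\exp(-\theta\xi^2\mu/3)$.

There are at most $|V|^r$ sequences. For large enough $C$, both events hold for all of them with probability at least $1-\delta$. For the sequence chosen by the algorithm, Lemma 1 gives $\hat\sigma(S^r)\ge\Phi(\hat\sigma,S^*)\ge|V|\bar J$. Hence $\sigma(S^r)\ge(\beta_r-3\xi)\sigma(S^*)$. ∎

### A.3 Proofs for Results in Section 6

**Proof of Lemma 5.** Replace a one-time point of weight $w$ by $\lceil wN\rceil$ sinks, and a renewable point of weight $w$ by $\lceil w\sqrt N\rceil$ hubs. Each source that covers the point has an edge of probability $1$ to each of these nodes. Give each hub $N$ private leaves, joined by edges of probability $N^{-1/2}$.

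A hub that is active in $j$ rounds activates $N(1-(1-N^{-1/2})^j)=j\sqrt N+O(1)$ leaves in expectation. A seed outside $X$ adds at most $\sqrt N+1$ to $\sigma$. Hence $\sigma(S)=N\bar\sigma(S)+O(\sqrt N)$, where the constant depends only on $c,c',T,b$. ∎

In the next two proofs, the comparison solution places sources $o_{s,1},\dots,o_{s,k}$ in round $s$. A *one-time row* consists of $r$ one-time points of equal weight, one covered by each $o_{s,l}$. A *renewable row* consists of $k$ renewable points of equal weight, and $o_{s,l}$ covers the $l$-th. The weight of a row is the total weight of its points.

**Proof of Theorem 3.** Fix a schedule, a set $K$ of steps that lie in distinct rounds, and $0\le\eta\le1/(10kr)$. Call step $j$ *blocked* if an earlier step of its round belongs to $K$. Starting from $Y_0=1-r\eta$, define
$$g_j=\frac{Y_{j-1}}r+\eta\,\mathbb I(j\text{ is not blocked}),\qquad x_j=g_j-k\eta\,\mathbb I(j\in K),\qquad Y_j=Y_{j-1}-x_j .$$
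Since $Y_j\ge\gamma Y_{j-1}-\eta$ and $\gamma^r\ge1/4$, we have $Y_j\ge\frac14(1-r\eta)-r\eta\ge\frac18$. Hence $g_j>k\eta$ and $x_j>0$.

We will need $g_1>\dots>g_r$. This holds if the blocked steps form a suffix of the schedule. It also holds for every $K$ if $\eta$ is small enough.

Create one-time rows of weights $x_1,\dots,x_r,Y_r$, and one renewable row of weight $k\eta$. The comparison solution has value $Y_0+Tk\eta=1$. Source $d_j$ covers the $j$-th one-time row and a private one-time point of tiny weight. If $j\in K$, it also covers the renewable row.

Suppose that $d_1,\dots,d_{j-1}$ have been chosen. Ignoring the tiny points, the gains at step $j$ are:

- $g_j$ for $d_j$ and for every $o_{s,l}$;
- at most $g_{j'}<g_j$ for $d_{j'}$ with $j'>j$;
- at most $k\eta<g_j$ for a source that was used before.

So the pass strictly prefers $d_j$. The partial sums $G_j=g_1+\dots+g_j$ satisfy
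$$G_j=\gamma G_{j-1}+\frac1r+\frac\eta T\,|K\cap[j-1]|-\eta\,\mathbb I(j\text{ is blocked}).$$
As the tiny weights tend to zero, we find that the ratio is at most
$$G_r=\beta_r-\eta\sum_{i\in K}\bigl(L^i_{t_i}-L^i/T\bigr).\tag{11}$$

(a) Take $\eta=0$ for the first claim. If step $i$ violates the stated condition, take $K=\{i\}$ and a small $\eta>0$.

(b) The balanced schedule has ratio $\beta_r$ by Theorem 1. For $T=2$, the condition in (a) says that $t_i$ has the least load, which is the rule in Line 2. For $i<r$, the difference of the two loads is a polynomial in $\gamma$ with coefficients $\pm1$. Such a polynomial has no rational root in $(0,1)$. So there are no ties, and $t_r$ determines the schedule.

(c) For $i=r-T-p$ with $0\le p<T$, round-robin has $L^i_{t_i}-L^i/T=\gamma^p-k(1-\gamma^{T+p})$. As $T\to\infty$, this converges uniformly in $x=p/T$ to
$$e^{-x/k}-k\bigl(1-e^{-(1+x)/k}\bigr).$$
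The limit is positive at $x=0$. It is therefore at least some $c>0$ on an interval $[0,x_0]$ with $0<x_0<1$.

Let $K=\{r-T-p:0\le p\le x_0T\}$ and $\eta=1/(10kr)$. The blocked steps form a suffix. By Eq. (11), the ratio is at most $1-1/e-cx_0/(10k^2)+o(1)$. ∎

**Proof of Theorem 4.** Let $T=5$, let $k$ be large, and put $\alpha=\gamma^{2k}$. Create the following rows.

- For $1\le i\le2k$, a one-time row of weight $\gamma^{i-1}/r$, covered by a source $d_i$. These rows have total weight $1-\alpha$.
- For $1\le j\le k$, a renewable row of weight $\alpha(1-1/k)^{j-1}/r$, covered by a source $e_j$.
- One more renewable row, which brings the total weight of the renewable rows to $\alpha/5$.

The comparison solution has value $1$.

We now control the ties, using a weight $\eta>0$ that is tiny in terms of $k$. Each $d_i$ also covers a private one-time point and a renewable point $P_i$. Each $e_j$ also covers a private renewable point. All these points have weight $\eta$. Finally, add three *markers*. Each is a source that covers every $P_i$ and a private one-time point of weight $2/r$. A marker or a $d_i$ that has already been used has gain at most $2k\eta$.

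Both algorithms take the markers first, since every other gain is at most $1/r+2\eta$. Local-Greedy puts them in round $1$. Greedy puts them in three distinct rounds, because of the points $P_i$.

Both then take $d_1,\dots,d_{2k}$ in order. Indeed, before $d_i$ is taken, every $o_{s,l}$ has gain $\gamma^{i-1}/r$. The gain of $d_i$ exceeds this by at least $\eta$, and all other gains are smaller. Greedy strictly prefers a round without a marker for each $d_i$. So, in both algorithms, exactly two rounds are now full.

In a remaining round that contains $e_1,\dots,e_{j-1}$, every $o_{s,l}$ has gain $\alpha(1-1/k)^{j-1}/r$. The gain of $e_j$ is larger by $\eta$, so $e_j$ comes next. The final value is thus at most
$$\frac6r+(1-\alpha)+\frac{3\alpha}5\bigl(1-(1-1/k)^k\bigr)+O(k\eta).$$
As $\eta\to0$ and then $k\to\infty$, this tends to $1-e^{-2/5}\bigl(\frac25+\frac3{5e}\bigr)=0.5839\ldots$ ∎

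**Proof of Theorem 5.** Fix $\epsilon$, and put $\delta=\epsilon/20$. All asymptotics refer to $k\to\infty$.

*The instance.* The one-time points form a finite probability space $\Omega$, with weights equal to twice the probabilities. The renewable points form a finite probability space $\Omega'$, with weights equal to the probabilities. A point has a uniform label in $[2]\times[k]$ or in $[k]$, respectively. Source $o_{s,l}$ covers the label $(s,l)$ in $\Omega$ and the label $l$ in $\Omega'$. The optimum is therefore $4$.

A *decoy* with parameters $(\alpha,\alpha')$ covers an event of probability $\alpha/(2k)$ in $\Omega$ and one of probability $\alpha'/k$ in $\Omega'$. These events are mutually independent, and independent of the labels. We create $2k/\epsilon+1$ decoys of each of three kinds, so an unused one of each kind always exists:
$$\text{kind 0: }(1+\tfrac1k,\,1+\tfrac1k),\qquad\text{kind 1: }(2-\delta,\,0),\qquad\text{kind 2: }(0,\,2-\delta).$$

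Suppose that only decoys have been chosen. Put $y_u=1-(1-y_{u,1})(1-y_{u,2})$ and
$$A=\prod_u\Bigl(1-\frac{\alpha_uy_u}{2k}\Bigr),\qquad B_t=\prod_u\Bigl(1-\frac{\alpha'_uy_{u,t}}k\Bigr).$$
Then $F=4-2A-B_1-B_2$, and
$$k\,\frac{\partial F}{\partial y_{u,t}}=\frac{\alpha_uA\,(1-y_{u,3-t})}{1-\alpha_uy_u/(2k)}+\frac{\alpha'_uB_t}{1-\alpha'_uy_{u,t}/k}.\tag{12}$$
This equals $\alpha_uA+\alpha'_uB_t$ for an unused decoy, and is at most $1+o(1)$ times that for a used one. The corresponding value for $o_{s,l}$ is $A+B_t$. An unused decoy of kind 0 is strictly better, so only decoys are ever chosen.

*Every pass takes many decoys of kind 1.* Let $D=\ln(A/B_1)$, and note that $0<-\ln(1-\delta)<0.06\epsilon$. For large $k$, Eq. (12) gives the following rules for a step in round 1.

| Kind chosen | Possible only if | Effect on $D$ |
|---|---|---|
| 0 | $\lvert D\rvert\le0.06\epsilon$ | rises by at least $(\frac12-o(1))\epsilon/k$ |
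| 1 | $D>0$ | falls by at most $\epsilon/k$ |
| 2 | $D<0$ | rises by at least $1.94\epsilon/k$ |

A step in round 2 lowers $D$ by an amount in $[0,\epsilon/k]$. All changes are $O(1/k)$ and initially $D=0$. Hence $D\le0.06\epsilon+o(1)$ at all times.

Suppose that a pass starts with $D\ge-1.06\epsilon$, as the first one does. While $D<-0.06\epsilon$, only kind 2 is chosen. So within $0.52k$ steps we have $D\ge-0.06\epsilon$, and this persists until round 1 is full. Round 2 then lowers $D$ by at most $\epsilon$. Thus the next pass also starts with $D\ge-1.06\epsilon$.

If $xk$ of the last $\lfloor0.48k\rfloor$ steps in round 1 take kind 1, then
$$\tfrac12(0.48-x)-x\le0.12+o(1).$$
Hence $x\ge0.08-o(1)$. Every pass therefore puts at least $0.075k$ decoys of kind 1 in round 1.

*These decoys survive rounding.* By Eq. (12), a decoy of kind 1 that was used in one round is strictly worse than an unused one in the other round. So it is never chosen there. Among the decoys of kind 1 not used in round 2, the derivative in round 1 strictly increases with $y_{u,1}$. Each pass thus takes first those that were chosen in all earlier passes. By induction, at least $0.075k$ of them lie in every base, and hence in the output $S$.

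*The value of the output.* The set $S$ consists of $2k$ decoy elements, so
$$\bar x:=\frac1{4k}\sum_{(u,t)\in S}(\alpha_u+\alpha'_u)\le1+\frac1k-\frac{0.075\,\delta}4 .$$
By the arithmetic–geometric mean inequality,
$$\frac{\bar\sigma(S)}4\le1-(A^2B_1B_2)^{1/4}\le1-e^{-\bar x}+o(1)\le1-\frac1e-\frac{0.075\,\epsilon}{80e}+o(1).$$
Since $0.075/(80e)>1/3000$, a sufficiently large $k$ gives the theorem. ∎
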